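# Minimax Regret of Fairness-Constrained Probabilistic Bandits with a Universal Meta-Arm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the fair probabilistic multi-armed bandit problem of Guo, Zhang, Li and Krunz, an agent plays one of $K$ meta-arms in each of $T$ rounds, and each meta-arm serves a subset of $N$ arms. We study the version that maximizes total reward subject to a target selection fraction for every arm. We assume that some meta-arm serves all arms, allow correlated rewards within a meta-arm, and require zero constraint violation. For every such family of meta-arms, every target vector and every horizon, we show that the minimax regret equals the value of an explicit concave program up to a factor $O(\log^{3/2}(2N))$. If every meta-arm serves at least half of the arms, the factor is $O(\sqrt{\log(2N)})$, and an example shows that a factor of order $\sqrt{\log N/\log\log N}$ is necessary. In this example, over a range of horizons, raising the targets first lowers the minimax regret by a power of $K$ and then restores it.

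**INDEX TERMS** Probabilistic multi-armed bandit, Fairness constraint, Minimax regret, Lower bound, Packing polytope.

## I. INTRODUCTION

A network controller often has to learn which links to activate together while guaranteeing each link a share of the time slots. Guo et al. [1] model this task as a fair probabilistic multi-armed bandit (FP-MAB). Links are arms, sets of links are meta-arms, and the reward of an arm depends on the meta-arm in which it is played. In their problem **Opt-cons**, the agent maximizes total reward and must give arm $n$ a selection fraction of at least $d_n$. Their FP-OFU algorithm has regret $O(NK\sqrt T\log T)$ and no constraint violation. Their lower bound is the classical $\Omega(\sqrt{KT})$, obtained by setting all targets to zero.

Neither bound depends on the targets, yet the targets can change the answer drastically. Consider the coexistence application of [1], in which all $K=2^N-1$ nonempty sets of links are meta-arms. For long enough horizons, and up to a factor $O(\sqrt{\log N})$, we obtain the following rates.

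**Equal guarantees.** If every link has target $d<1$, the minimax regret is $N\sqrt{(1-d)KT}$.

**Tiered guarantees.** If link $n$ has target $1-2^{-n}$, the minimax regret is $N^2\sqrt T$, although all $2^N-1$ meta-arms can still be played.

As noted in [1], a meta-arm that serves all arms makes every target vector feasible. We call such a meta-arm *universal* and assume throughout that one exists. For agents with zero constraint violation, our contributions are as follows.

(1) We prove a lower bound for every family of meta-arms with a universal member, every target vector and every horizon. It is within $O(\log^{3/2}(2N))$ of the value $\Psi_T$ of a concave program. It is within $O(\sqrt{\log(2N)})$ if each meta-arm serves at least $N/2$ arms.

(2) We give an algorithm with regret $O(\Psi_T)$ that satisfies the constraints in every round. It solves one concave program at the start and one linear program per round.

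(3) We show that the factor $\sqrt{\log(2N)}$ is optimal up to $O(\sqrt{\log\log N})$. The same example shows that, over a range of horizons, stricter targets can increase the minimax regret by a power of $K$, even though they shrink the feasible set.

## II. RELATED WORK

### A. Bandits with Constraints on Selection Frequencies

Minimum selection fractions were studied in [2], [3], and minimum action probabilities in zero-sum games in [4]. Celis et al. [5] constrain the sampling distribution to a polytope. The general framework of Agrawal and Devanur [6] gives regret $\tilde O(\sqrt{KT})$ for the max-min objective of [1]. For **Opt-cons** it gives $\tilde O(N\sqrt{KT})$ with vanishing violation. These works do not determine the minimax regret of a given system of overlapping constraints.

### B. Regret Bounds That Depend on the Action Set

Sums of the form $\sum_i\sqrt{x_i}$, maximized over an action polytope, appear in upper bounds for semi-bandits [7], [8]. Our upper bound is of this known type. Eldowa et al. [9] bound the regret of choosing among given sampling distributions by an information capacity. The matching lower bounds in these works concern particular families. Under full information, Fan et al. [10] show that Hedge is nearly optimal for every combinatorial action set. To our knowledge, the lower bound for every constraint system and the example in Section VI are new.

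We borrow several tools. The lower bound combines randomized rounding [11] with a Hellinger change of measure of the kind used in [12]. The algorithm adapts MOSS [13] and gives each action its own accuracy, as in [14].

## III. PROBLEM FORMULATION

There are $N$ arms and $K\ge2$ meta-arms $A_0,\dots,A_{K-1}$. Meta-arm $A_i$ serves a known set of $s_i\ge1$ arms, and $A_0$ serves all of them.

In round $t\le T$, the agent chooses a selection vector $\mathbf p_t$, draws $a_t\sim\mathbf p_t$, and observes the rewards of the arms served by $A_{a_t}$. These rewards lie in $[0,1]$. The reward vectors of each meta-arm are i.i.d. over time. As in [1], independence between arms is not assumed. Hence the total reward $Y_i$ of $A_i$ can have any law on $[0,s_i]$, realized by giving each served arm $Y_i/s_i$. Let $\mu_i=\mathbb E[Y_i]$.

The targets $\mathbf d\in[0,1]^N$ and the horizon are known. We describe a selection vector by $\mathbf x=(p_1,\dots,p_{K-1})$. Let $C_n$ be the set of indices of the meta-arms that do *not* serve arm $n$. Put $C_0=\{1,\dots,K-1\}$ and $d_0=0$. The feasible set of **Opt-cons** is

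$$P=\Big\{\mathbf x\ge0:\ \sum_{i\in C_n}x_i\le1-d_n\ \text{ for }n=0,\dots,N\Big\}.\tag{1}$$

This set is *down-closed*: decreasing coordinates toward zero preserves feasibility. Let $\theta_i=\min_{n:\,i\in C_n}(1-d_n)$ be the largest feasible value of $x_i$.

Write $\bar{\mathbf x}=\frac1T\sum_t\mathbf x_t$, and let $\gamma(\mathbf x)=\sum_{i\ge1}x_i(\mu_i-\mu_0)$ be the *gain* over playing $A_0$. The average regret of [1, Eq. (8)] equals

$$\mathbb E[R_T]=T\max_{\mathbf x\in P}\gamma(\mathbf x)-T\,\mathbb E[\gamma(\bar{\mathbf x})].\tag{2}$$

**Definition 1** (Minimax Regret)**.** *An agent is fair if $\bar{\mathbf x}\in P$ almost surely under all reward laws, that is, if its average constraint violation [1, Eq. (10)] is zero. The minimax regret $\mathcal R_T(\mathbf d)$ is the infimum over fair agents of the supremum of (2) over reward laws.*

Let $\psi(z)=\min\{z,\sqrt z\}$ and define

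$$\Psi_T(\mathbf d)=\max_{\mathbf x\in P}\sum_{i\ge1}\Big[s_i\,\psi(Tx_i)+x_iN\,\psi(Ts_i/N)\Big].\tag{3}$$

The first term is the cost of learning $\mu_i$ from $Tx_i$ samples. The second is the cost of learning $\mu_0$. Concavity gives $x\psi(T)\le\psi(Tx)$ for $x\in[0,1]$, so

$$\Psi_T(\mathbf d)\le2N\max_{\mathbf x\in P}\sum_{i\ge1}\psi(Tx_i)\le2N\sqrt{KT}.\tag{4}$$

Logarithms are natural. The letters $c,C$ and all implied constants denote positive absolute constants.

## IV. LOWER BOUND ON AVERAGE REGRET

### A. A Random Instance

Fix $\mathbf q\in P$, $s\in(0,N]$ and $L\ge1$. Let $I=\{i\ge1:s_i\ge s,\ q_i>0\}$. For $i\in I$, set

$$\epsilon_i=\min\{1,(Tq_i)^{-1/2}\},\qquad\pi_i=\min\{1/4,\ Lq_i/\theta_i\},\qquad\eta=(128L)^{-1/2}.$$

Draw independent bits $b_i\sim\mathrm{Bernoulli}(\pi_i)$. For $i\in I$, let $Y_i/s$ be Bernoulli with mean $\frac12+(2b_i-1)\eta\epsilon_i$. Let $Y_0=s/2$, and let all other meta-arms pay zero.

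The good meta-arms, those with $b_i=1$, are too rare to be worth searching for. They are still common enough for the benchmark to fill the constraints with them.

**Lemma 1.** *Averaged over the bits, every fair agent has $\mathbb E[\gamma(\bar{\mathbf x})]\le0$.*

**Lemma 2.** *Suppose that $L=\log(2N+2)$, or that $L=1$ and $q_i=\theta_i$ for all $i\in I$. Then*

$$T\,\mathbb E\Big[\max_{\mathbf x\in P}\gamma(\mathbf x)\Big]\ge\frac{s\eta}{16}\sum_{i\in I}\psi(Tq_i).$$

### B. The Lower Bound

**Theorem 1.** *For every family with a universal meta-arm, every $\mathbf d$ and $T$, and every $\mathbf q$, $s$ and $I$ as above,*

$$\mathcal R_T(\mathbf d)\ge\frac{s}{182\sqrt{\log(2N+2)}}\sum_{i\in I}\psi(Tq_i),\tag{5}$$

$$\mathcal R_T(\mathbf d)\ge\frac N{32}\,\psi(Ts/N)\sum_{i\in I}q_i.\tag{6}$$

*If $q_i=\theta_i$ for all $i\in I$, the logarithm in (5) can be replaced by $1$. Moreover,*

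$$\mathcal R_T(\mathbf d)\ge c\,\Psi_T(\mathbf d)/\log^{3/2}(2N),$$

*and the exponent $3/2$ can be replaced by $1/2$ if all $s_i\ge N/2$.*

*Proof outline*: Lemmas 1 and 2 give (5). A two-point argument about $\mu_0$ gives (6). Grouping the meta-arms by size gives the comparison with $\Psi_T$. Both lemmas and the theorem are proved in Section A of the Appendix.

## V. FAIR PROBABILISTIC MOSS ALGORITHM

The algorithm uses optimistic indices on a square-root scale. Consider i.i.d. samples in $[0,1]$ with mean $\nu$, and let $\hat\nu_m$ be the average of the first $m$. For an accuracy $\epsilon\in(0,1]$, define

$$w_0=1,\qquad w_m=\min\big\{1,\ \sqrt{\hat\nu_m}+\epsilon^{-1/2}m^{-3/4}\big\}.\tag{7}$$

**Algorithm 1** Fair Probabilistic MOSS (FP-MOSS)

1. Compute $\mathbf q\in\arg\max_{\mathbf x\in P}\sum_{i\ge1}s_i\sqrt{1+Tx_i}$.
2. Set $\epsilon_0=T^{-1/2}$ and $\epsilon_i=(1+Tq_i)^{-1/2}$ for $i\ge1$.
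3. Let $P'=\{\mathbf x\in P:x_i=0\text{ whenever }s_i<N/T\}$.
4. **For** $t=1$ to $T$:
   - For each $i\ge0$, let $w_{t,i}$ be the index (7) of the observed values of $Y_i/s_i$, with accuracy $\epsilon_i$. Set $U_{t,i}=s_iw_{t,i}^2$.
   - Choose $\mathbf x_t\in\arg\max_{\mathbf x\in P'}\sum_{i\ge1}x_i(U_{t,i}-U_{t,0})$ and draw a meta-arm accordingly.

**Lemma 3.** *Let $\xi=\sup_m(\sqrt\nu-w_m)_+$ and $\zeta=\sum_{m\ge0}(w_m-\sqrt\nu-2\epsilon)_+$. Then $\mathbb E[\xi^2]\le C\epsilon^2$ and $\mathbb E[\zeta]\le7/\epsilon$. If $\epsilon\ge1/2$, then $\zeta=0$.*

**Theorem 2.** *For every family with a universal meta-arm and every $\mathbf d$ and $T$, FP-MOSS has $\mathbf x_t\in P$ in every round and $\mathbb E[R_T]\le C\,\Psi_T(\mathbf d)$.*

*Proof outline*: By the optimality of $\mathbf q$, errors of size $s_i\epsilon_i$ cost at most $\Psi_T$ under any feasible selection vector. Lemma 3 bounds the cost of reaching these accuracies. Section B of the Appendix gives the details.

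## VI. AN EXAMPLE WHERE THE LOGARITHMIC FACTOR IS NECESSARY

### A. Construction

Fix an integer $M\ge2$ and a prime $Q\in[M^{10},2M^{10}]$. Put $r=M^3$ and $\theta=1/(2Q^2)$. Choose $r$ parallel classes in the affine plane $\mathbb F_Q^2$. From now on, a *line* is one of the $rQ$ lines in these classes.

Besides $A_0$, there is a meta-arm $(j,z)$ for each *row* $j\in[M]$ and each point $z\in\mathbb F_Q^2$. Thus $K=MQ^2+1$. There are two kinds of arms.

- For each line $\ell$ and each injection $\sigma:[M]\to\ell$, a *line arm* is served by all meta-arms except $(j,\sigma(j))$, $j\in[M]$.
- For each $(j,z)$, a *cap arm* is served by all meta-arms except $(j,z)$.

Each $(j,z)$ misses a fraction $1/Q^2$ of the line arms and one cap arm, so all $s_i\ge N/2$. Also $K=\Theta(M^{21})$ and $\log N=\Theta(M\log M)$.

Let $\mathbf d$ give target $1-\theta$ to the line arms and $0$ to the cap arms. Obtain $\mathbf d'\ge\mathbf d$ by raising the targets of the cap arms to $1-\theta/M$.

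### B. Regret Analysis

**Lemma 4.** *Under the targets $\mathbf d$, every $\mathbf x\in P$ and every array $u_{jz}\in[0,1]$ satisfy*

$$\sum_{j,z}u_{jz}x_{jz}\le\max_j\ \theta\sum_zu_{jz}+\frac1M.$$

**Theorem 3.** *In this example, for $K\le T\le MK$,*

$$\mathcal R_T(\mathbf 0)=\Theta\big(N\sqrt{KT}\big),\qquad\mathcal R_T(\mathbf d)=\Theta\big(N\sqrt{KT/M}\big),\qquad\mathcal R_T(\mathbf d')=\Theta\big(N\sqrt{KT}\big).$$

*At all three target vectors, $\Psi_T=\Theta(N\sqrt{KT})$. The ratio $\sqrt M$ is both $\Theta(\sqrt{\log N/\log\log N})$ and $\Theta(K^{1/42})$.*

*Proof outline*: By Lemma 4, a single row is nearly optimal under $\mathbf d$. The constraints also let the agent sample all rows at full rate on a few random points, at almost no cost. This reveals a good row, and only its roughly $K/M$ meta-arms then have to be learned. The targets $\mathbf d'$ forbid concentrating on one row. The proofs are in Sections C and D of the Appendix.

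## VII. FURTHER DISCUSSION

### A. Heterogeneous Network Coexistence

**Corollary 1.** *Let the meta-arms be all nonempty subsets of $N\ge2$ arms. Then $c\Lambda/\sqrt{\log(2N)}\le\mathcal R_T(\mathbf d)\le C\Lambda$ in both of the following cases:*

*(i) $d_n=d<1$ for all $n$, $T\ge K/(1-d)$, and $\Lambda=N\sqrt{(1-d)KT}$;*

*(ii) $d_n=1-2^{-n}$, $T\ge2^N$, and $\Lambda=N^2\sqrt T$.*

The proof is in Section E of the Appendix.

### B. Stricter Targets

Raising the targets shrinks $P$, so it cannot increase $\Psi_T$. If all $s_i\ge N/2$, Theorems 1 and 2 therefore show that raising the targets multiplies the minimax regret by at most $O(\sqrt{\log(2N)})$. Theorem 3 attains this up to $O(\sqrt{\log\log N})$. It also shows that no complexity measure that is monotone in the feasible set can give the minimax regret within $K^{o(1)}$ for all families and horizons.

### C. Limitations

We do not treat families without a universal meta-arm, such as general wireless scheduling instances. The factors $s_i$ in the lower bound use correlation between arms. Theorem 3 covers a bounded range of horizons, and we leave open whether a logarithmic loss is necessary as $T\to\infty$ with the family fixed.

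## VIII. CONCLUSIONS

*Contributions:* With a universal meta-arm and zero violation, the concave program (3) gives the minimax regret of **Opt-cons** for all targets and horizons, up to a factor polylogarithmic in $N$.

*Key findings:* The targets can reduce the dependence on $N$ from exponential to polynomial. Some logarithmic loss in the formula is unavoidable, because the minimax regret is not monotone in the targets.

## IX. APPENDIX

We write $\mathrm{kl}$ for the Bernoulli relative entropy and $H^2=\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_1})^2$. We use the standard inequalities $H^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ and $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

We also use the divergence decomposition [15, Lemma 15.1]. If two instances differ in one action, the relative entropy between their trajectory laws equals that between the two reward laws, multiplied by the expected number of plays of the action in the first instance.

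### A. Proofs of Lemmas 1 and 2 and Theorem 1

*Proof of Lemma 1:* Fix $i\in I$ and all bits except $b_i$. Let $\mathbb P_0,\mathbb P_1$ be the trajectory laws for $b_i=0,1$, including the agent's internal randomness. Since $\eta\epsilon_i\le1/4$,

$$\mathrm{kl}\big(\tfrac12-\eta\epsilon_i,\tfrac12+\eta\epsilon_i\big)=2\eta\epsilon_i\log\frac{1+2\eta\epsilon_i}{1-2\eta\epsilon_i}\le16\eta^2\epsilon_i^2.$$

Hence $H^2\le16\eta^2\epsilon_i^2T\,\mathbb E_0[\bar x_i]$. Fairness gives $0\le\bar x_i\le\theta_i$ under both laws. The triangle inequality in $L^2$ then gives $\sqrt{\mathbb E_1[\bar x_i]}\le\sqrt{\mathbb E_0[\bar x_i]}+\sqrt{\theta_iH^2}$. Therefore

$$\pi_i\,\mathbb E_1[\bar x_i]\le\big(2\pi_i+32\eta^2\pi_i\theta_i\epsilon_i^2T\big)\mathbb E_0[\bar x_i]\le\big(\tfrac12+32\eta^2L\big)\mathbb E_0[\bar x_i]=\tfrac34\,\mathbb E_0[\bar x_i],$$

where we used $\pi_i\theta_i\le Lq_i$ and $Tq_i\epsilon_i^2\le1$.

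Averaged over $b_i$, meta-arm $i$ contributes $s\eta\epsilon_i\big(\pi_i\mathbb E_1[\bar x_i]-(1-\pi_i)\mathbb E_0[\bar x_i]\big)$ to the gain. This is nonpositive because $1-\pi_i\ge3/4$. The meta-arms outside $I$ also contribute nonpositively. ■

*Proof of Lemma 2:* Put $Z_i=q_ib_i/\pi_i$ for $i\in I$, and $Z_i=0$ otherwise. Let $\mathcal G$ be the event $\mathbf Z/8\in P$. We claim that $\Pr(\mathcal G\mid b_i=1)\ge1/2$ for every $i\in I$.

Call $j\in I$ *dense* if $\pi_j=1/4$, and *sparse* otherwise. Consider a constraint $n$ with $\delta=1-d_n>0$; constraints with $\delta=0$ contain no index of $I$. Dense indices have $Z_j\le4q_j$, so they contribute at most $4\delta$. In the second case of the lemma all indices are dense, and the claim follows.

In the first case, a sparse $j\in C_n$ has $Z_j\le\theta_j/L\le\delta/L$. The variables $X_j=LZ_j/\delta$, for sparse $j\in C_n\setminus\{i\}$, lie in $[0,1]$ and have total mean at most $L$. They are independent of each other and of $b_i$. Using $e^x\le1+(e-1)x$ on $[0,1]$,

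$$\Pr\Big(\sum_jX_j>3L\Big)\le e^{(e-1)L-3L}\le e^{-L}=\frac1{2N+2}.$$

If this event fails, the load of $\mathbf Z$ on the constraint is at most $4\delta+3\delta+\delta$, where the last term covers $i$ itself. A union bound over the $N+1$ constraints proves the claim.

It follows that $\mathbb E[Z_i\mathbf 1_{\mathcal G}]\ge q_i/2$. The benchmark can use $\mathbf Z/8$ on $\mathcal G$ and $\mathbf 0$ otherwise. Its expected gain is thus at least $\frac{s\eta}{16}\sum_{i\in I}\epsilon_iq_i$, and $T\epsilon_iq_i=\psi(Tq_i)$. ■

*Proof of Theorem 1:* Average (2) over the bits and apply both lemmas. Since $16\sqrt{128}<182$, this gives (5) and its variant without the logarithm.

For (6), let $y(\mathbf x)=\sum_{i\ge1:\,s_i\ge s}x_i$ and $\delta=\max_Py\ge\sum_{i\in I}q_i$. For $i\ge1$, let $Y_i=s/2$ if $s_i\ge s$, and $Y_i=0$ otherwise. Put

$$\nu=\frac s{2N},\qquad\alpha=\frac14\min\Big\{1,\sqrt{\frac N{Ts}}\Big\}.$$

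Consider the two instances in which $Y_0/N$ is Bernoulli with mean $\nu(1\pm\alpha)$. The relative entropy from the minus trajectory law to the plus trajectory law is at most $\frac{32}3T\nu\alpha^2\le\frac13$. By Pinsker's inequality, their total variation distance is below $1/2$.

The two regrets are at least $\frac{Ts\alpha}2\mathbb E_+[y(\bar{\mathbf x})]$ and $\frac{Ts\alpha}2\big(\delta-\mathbb E_-[y(\bar{\mathbf x})]\big)$. As $y(\bar{\mathbf x})\in[0,\delta]$, they sum to at least $Ts\alpha\delta/4$. The larger is at least $\delta N\psi(Ts/N)/32$, which proves (6).

Now let $\mathbf q$ attain (3). Split the meta-arms into $O(\log(2N))$ classes according to $2^k\le s_i<2^{k+1}$. By (5) and (6) with $s=2^k$, each class contributes at most $C\sqrt{\log(2N)}\,\mathcal R_T(\mathbf d)$ to (3). This gives the exponent $3/2$. If all $s_i\ge N/2$, combine (4) with (5) for $s=N/2$, taking $\mathbf q$ to be the maximizer in (4). ■

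### B. Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3:* Hoeffding's bound [16] states that $\Pr(\hat\nu_m\le u)\le e^{-m\,\mathrm{kl}(u,\nu)}$ for $u\le\nu$, and likewise for the upper tail. It comes from Markov's inequality for $e^{\lambda\hat\nu_m}$. The averages form a reverse martingale, so Doob's inequality extends it to all $m'\ge m$ at once. Since $\mathrm{kl}(u,\nu)\ge(\sqrt u-\sqrt\nu)^2$, for either sign and every $a\ge0$,

$$\Pr\Big(\sup_{m'\ge m}\pm\big(\sqrt{\hat\nu_{m'}}-\sqrt\nu\big)>a\Big)\le e^{-ma^2}.\tag{8}$$

Write $\beta_m=\epsilon^{-1/2}m^{-3/4}$ and $v_k=(2^k\epsilon^2)^{-1/2}$. On the block $2^k\le m<2^{k+1}$, the bonus is at least $\beta_{2^{k+1}}$. Integrating (8) on each block gives

$$\mathbb E[\xi^2]\le\sum_{k\ge0}2^{-k}\exp\big(-2^k\beta_{2^{k+1}}^2\big)=\epsilon^2\sum_{k\ge0}v_k^2e^{-v_k/\sqrt8}\le C\epsilon^2.$$

The last step holds because $(v_k)$ is geometric with ratio $2^{-1/2}$.

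Next, $\beta_m\le\epsilon$ for $m\ge\epsilon^{-2}$. Using (8) again,

$$\mathbb E[\zeta]\le1+\sum_{m\ge1}\frac{\sqrt\pi\,e^{-m\epsilon^2}}{2\sqrt m}+\sum_{1\le m\le\epsilon^{-2}}\beta_m\le1+\frac\pi{2\epsilon}+\frac4\epsilon\le\frac7\epsilon.$$

The last claim of the lemma follows from $w_m\le1$. ■

*Proof of Theorem 2:* Feasibility holds by construction. Let the $m$-th play of $A_i$ return the $m$-th term of an i.i.d. sequence. Define $\xi_i,\zeta_i$ from this sequence as in Lemma 3, with $\nu_i=\mu_i/s_i$. Each index value is in force for at most one play of $A_i$, so

$$\mathbb E\sum_tp_{t,i}\big(w_{t,i}-\sqrt{\nu_i}\big)_+\le2\epsilon_i\,\mathbb E\sum_tp_{t,i}+\mathbb E[\zeta_i].\tag{9}$$

The first-order condition for $\mathbf q$ gives, for all $\mathbf x\in P$,

$$T\sum_{i\ge1}s_i\epsilon_ix_i\le T\sum_{i\ge1}s_i\epsilon_iq_i\le\Psi_T.\tag{10}$$

If $s_i<N/T$, then $Ts_i=N\psi(Ts_i/N)$. Restricting the benchmark to $P'$ therefore loses at most $\Psi_T$. Let $\mathbf x^*$ maximize $\gamma$ over $P'$.

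Fix a round, write $U_i=U_{t,i}$ and $|\mathbf x|=\sum_{i\ge1}x_i$, and define $G(v)=\max_{\mathbf x\in P'}\sum_ix_i(U_i-v)$. The function $G$ is nonincreasing and $1$-Lipschitz, and $\mathbf x_t$ attains $G(U_0)$. Hence

$$\gamma(\mathbf x^*)-\gamma(\mathbf x_t)\le\sum_ix_i^*(\mu_i-U_i)+\sum_ix_{t,i}(U_i-\mu_i)+e_t,\tag{11}$$

where $e_t=G(\mu_0)-G(U_0)-|\mathbf x_t|(U_0-\mu_0)$.

Since $\mu_i-U_i\le2s_i\xi_i$, Lemma 3 and (10) bound the expected total of the first sum by $C\Psi_T$.

For the second sum, use $U_i-\mu_i\le2s_i(w_{t,i}-\sqrt{\nu_i})_+$. If $\epsilon_i<1/2$, then $Tq_i>3$ and $1/\epsilon_i\le\frac43T\epsilon_iq_i$. Otherwise $\zeta_i=0$. So (9) and (10) bound its expected total by $C\Psi_T$ as well.

It remains to bound $e_t$. Let $B=\max_{\mathbf x\in P'}\sum_i\sqrt{s_i}\,x_i$, so that $B\sqrt{NT}\le\Psi_T$. As $P'$ is down-closed, $x_{t,i}>0$ implies $s_i\ge U_i\ge U_0$. It also implies $s_i\ge N/T$. Thus

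$$|\mathbf x_t|\sqrt{U_0}\le B,\qquad|\mathbf x_t|\le B\sqrt{T/N}.\tag{12}$$

*Case 1: $U_0\le\mu_0$.* Here $e_t\le|\mathbf x_t|(\mu_0-U_0)$ and $\sqrt{\mu_0}\le\sqrt{U_0}+\sqrt N\xi_0$. By (12), $e_t\le B\sqrt N(2\xi_0+\sqrt T\xi_0^2)$. By Lemma 3, these rounds contribute at most $CB\sqrt{NT}$ in expectation.

*Case 2: $\omega=\sqrt{U_0}-\sqrt{\mu_0}>0$.* We show that $e_t\le4Bp_{t,0}\,\omega$.

If $p_{t,0}<1/2$, then (12) gives $\sqrt{U_0}\le2B$. The Lipschitz property then gives $e_t\le p_{t,0}(U_0-\mu_0)\le4Bp_{t,0}\,\omega$.

If $p_{t,0}\ge1/2$, let $\mathbf x'$ attain $G(\mu_0)$. Down-closedness gives $G(U_0)\ge\sum_ix'_i(U_i-U_0)_+$, so

$$e_t\le\sum_ix'_i\big(\min\{U_i,U_0\}-\min\{U_i,\mu_0\}\big)\le2\omega\sum_ix'_i\sqrt{s_i}\le4Bp_{t,0}\,\omega.$$

By (9) with $i=0$, the rounds of Case 2 contribute at most $36B\sqrt{NT}$ in expectation. Summing (11) over $t$ completes the proof. ■

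### C. Proof of Lemma 4

*Proof:* Egerváry's theorem [17, Ch. 17] concerns a bipartite graph with nonnegative edge weights. It states that the maximum weight of a matching equals the minimum total of nonnegative vertex weights such that each edge weighs at most the sum of its endpoints.

Fix a line $\ell$. Under the weights $x_{jz}$, every matching between $[M]$ and $\ell$ extends to an injection and so weighs at most $\theta$. Hence there are nonnegative vectors $\mathbf a^\ell,\mathbf b^\ell$ with

$$x_{jz}\le a_j^\ell+b_z^\ell\quad(z\in\ell),\qquad\|\mathbf a^\ell\|_1+\|\mathbf b^\ell\|_1\le\theta.$$

Averaging over the $r$ lines through $z$ gives $x_{jz}\le a_j(z)+b(z)$, where $\sum_zb(z)\le Q\theta$.

Let $z$ be uniform and put $\bar{\mathbf a}=\mathbb E[\mathbf a(z)]$, so that $\|\bar{\mathbf a}\|_1\le\theta$. Nonparallel lines meet in exactly one point, so the $r$ lines through $z$ are pairwise independent. Therefore $\mathbb E\|\mathbf a(z)-\bar{\mathbf a}\|_2^2\le\theta^2/r$, and $\mathbb E\|\mathbf a(z)-\bar{\mathbf a}\|_1\le\theta\sqrt{M/r}=\theta/M$. We conclude that

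$$\sum_{j,z}u_{jz}x_{jz}\le\sum_j\bar a_j\sum_zu_{jz}+\frac{Q^2\theta}M+MQ\theta\le\max_j\ \theta\sum_zu_{jz}+\frac1M.\qquad\blacksquare$$

### D. Proof of Theorem 3

*Proof:* **Lower bounds.** For $T\ge K$, every $K$-armed bandit algorithm has regret $\Omega(\sqrt{KT})$ on some Bernoulli instance [18]. Scaling the rewards by $N/2$ gives the lower bound for $\mathbf 0$.

For the other two target vectors, apply (5) without the logarithm, with $s=N/2$.

- Under $\mathbf d'$, take $q_i=\theta_i=\theta/M=1/(2(K-1))$ for all $i\ge1$. This gives $\Omega(N\sqrt{KT})$.
- Under $\mathbf d$, take $q_i=\theta_i=\theta$ on one row and $q_i=0$ elsewhere. This gives $\Omega(NQ\sqrt T)=\Omega(N\sqrt{KT/M})$.

The first of these vectors is feasible under all three target vectors. Together with (4), this gives the claim about $\Psi_T$. Theorem 2 then gives the upper bounds for $\mathbf 0$ and $\mathbf d'$.

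**An agent for $\mathbf d$.** Divide all total rewards by $N$, and denote the resulting means by $\nu_0$ and $\nu_{jz}$. Put $u_{jz}=(\nu_{jz}-\nu_0)_+$ and $V_j=\theta\sum_zu_{jz}$. By Lemma 4, the optimal gain is at most $\max_jV_j+1/M$.

The agent draws $k=M^3$ independent uniform points $z_1,\dots,z_k$. If two of them lie on a common line, it always plays $A_0$. This has probability at most $k^2r/Q\le1/M$, so it costs at most $T/M$.

Otherwise, call a point *free* if it shares no line with any $z_l$. At most $krQ$ points are not free. The *probes* are $A_0$ and the $Mk$ meta-arms $(j,z_l)$. In every round, independently of the past, the agent selects each probe with probability $\theta$. With the remaining probability it passes the round to a subroutine. The total probing probability is $(Mk+1)\theta\le1/M$.

After $t$ rounds, estimate the mean of each probe by the sum of its rewards in probing rounds, divided by $t\theta$. Define

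$$\hat V_j=\frac1{2k}\sum_{l=1}^k(\hat\nu_{jz_l}-\hat\nu_0)_+.$$

Epoch $h\ge0$ consists of the rounds $2^h,\dots,2^{h+1}-1$. At its start, the agent picks $j_h\in\arg\max_j\hat V_j$, with $j_0$ arbitrary. The subroutine is a fresh copy of FP-MOSS with horizon $2^h$. Its feasible set is the box in which $x_{j_hz}\le\theta$ for free $z$ and all other coordinates vanish. This box has the form (1) for suitable targets on the cap arms.

**Feasibility.** A line through some $z_l$ contains no other probed point and no free point. On any other line, only row $j_h$ has positive probability. Thus each line constraint contains at most one positive coordinate, and that coordinate is at most $\theta$. The total probability of $A_1,\dots,A_{K-1}$ is at most $1$ by construction. Hence $\mathbf x_t\in P$ in every round.

**Estimation error.** Let $F_j=\frac1k\sum_l|\hat\nu_{jz_l}-\nu_{jz_l}|$. Since $V_j=\frac1{2Q^2}\sum_zu_{jz}$,

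$$2|\hat V_j-V_j|\le\Big|\frac1k\sum_lu_{jz_l}-\frac1{Q^2}\sum_zu_{jz}\Big|+F_j+|\hat\nu_0-\nu_0|.$$

The first term has second moment at most $1/k$. Its maximum over $j$ therefore has expectation at most $\sqrt{M/k}=1/M$, and restricting to the event of no common line only decreases this.

Given the points, the probing outcomes are i.i.d. across rounds. Each estimate is unbiased with variance at most $1/(t\theta)$, so $F_j$ and $|\hat\nu_0-\nu_0|$ have means at most $(t\theta)^{-1/2}$.

Deleting one round changes $F_j$ by at most $1/(kt\theta)$. It changes $F_j$ only if that round probes row $j$, which has probability $k\theta$. The Efron–Stein inequality gives $\mathrm{Var}(F_j)\le1/(kt\theta)$, and so

$$\mathbb E\big[\max_jF_j\big]\le\big(1+\sqrt{M/k}\big)(t\theta)^{-1/2}\le2(t\theta)^{-1/2}.$$

At the start of epoch $h\ge1$ we have $t\ge2^{h-1}$. Since $\max_jV_j-V_{j_h}\le2\max_j|\hat V_j-V_j|$, the choice of row costs at most $1/M+CQ2^{-h/2}$ per round in expectation.

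**Total regret.** The optimal gain in the subroutine's box is at least $V_{j_h}-\theta krQ\ge V_{j_h}-1/M$. By Theorem 2 and (4), the subroutine's regret over $2^h$ steps is at most $CQ^2\sqrt{2^h\theta}\le CQ2^{h/2}$. Its regret in each step is nonnegative, so this also bounds the steps actually run. A probing round costs at most $1$, and so does epoch $0$.

Sum over the epochs and restore the factor $N$. This gives

$$\mathbb E[R_T]\le CN\big(Q\sqrt T+T/M\big).$$

Since $Q^2\le K/M$ and $T\le MK$, the right side is $O(N\sqrt{KT/M})$. ■

### E. Proof of Corollary 1

*Proof:* Let class $k$ consist of the meta-arms whose largest unserved arm is $k$. It has at most $2^{k-1}$ members and total probability at most $1-d_k$. By Theorem 2, (4) and the Cauchy–Schwarz inequality,

$$\mathcal R_T(\mathbf d)\le CN\sum_{k=1}^N\sqrt{2^{k-1}(1-d_k)T}.$$

This gives both upper bounds.

For the lower bounds, use (5) with $s=N/2$. In case (i), spread probability $1-d$ evenly over the non-universal meta-arms of size at least $N/2$. There are at least $K/4$ of them.

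In case (ii), put $q_i=4^{-k}$ on class $k$ for each $k\le N/2$. Class $k$ then has probability $2^{-k-1}$. Arm $n$ is missed only by classes $k\ge n$, so $\mathbf q\in P$.

In both cases $Tq_i\ge1$ on the support of $\mathbf q$. Hence $\sum_i\psi(Tq_i)$ is at least $\frac12\sqrt{(1-d)KT}$ in case (i) and at least $\frac12\lfloor N/2\rfloor\sqrt T$ in case (ii). ■
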